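\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Penalty Threshold for Multiplier Networks with Bounded Kernel Drift in Regularized Convex Problems of Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiplier networks enforce state-wise constraints in reinforcement learning (RL), and a quadratic penalty is used to keep their training from oscillating. We determine how much penalty is needed. We study simultaneous continuous-time training of the policy and the multiplier. Their tangent kernels may vary arbitrarily within bounds $[a_-,a_+]$ and $[k_-,k_+]$, the latter relative to a fixed injective kernel of norm at most one. For continuously differentiable problems with a $\sigma$-strongly concave return and convex constraints, the policy converges to the optimum on every feasible problem if and only if the penalty factor satisfies
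\[
\rho>\frac1{4\sigma}\Big(\sqrt{k_+/a_-}-\sqrt{k_-/a_+}\Big)^2 .
\]
The result allows infinitely many constraints. It needs no inner loop, rank condition, or bound on the speed of kernel drift, and an optimal multiplier need not exist. At and below the threshold, two analytic two-parameter networks cycle forever on a two-state problem. We also find the threshold, except for the equality case, for entropy-regularized natural policy gradient in general finite-action Markov decision processes with bounded rewards and costs. There we assume uniform strict feasibility and let the policy observe the initial state, and no convexity assumption is needed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{tate-wise} safety asks a policy to meet a cost constraint from every initial state. The Lagrange multiplier of this requirement is a function, and feasible actor-critic represents it by a neural network \cite{fac}. Such networks tend to oscillate in training. For scalar multipliers, the usual remedies are proportional-integral-derivative (PID) control \cite{stooke} and quadratic penalties \cite{dai}.

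Zhang et al.\ \cite{alam} argue that generalization across states makes the oscillation harder to suppress for networks. Their augmented Lagrangian multiplier network (ALaM) combines a capped quadratic penalty with regression toward a dual target; a similar regression appears in \cite{park}. Their convergence proof treats convex problems in which each policy subproblem is solved exactly and each target is fitted exactly. The algorithm is then the classical method of multipliers \cite{rock}, which works for every positive penalty. This idealization removes both the lag of the policy and the generalization of the network. It leaves open the question behind the method: when does the penalty stabilize two networks that are trained together?

In function space, a network trained by gradient flow moves along its gradient multiplied by its tangent kernel \cite{jacot}. The kernel describes generalization, and it changes as features are learned. The classical theory of primal-dual flows assumes a fixed metric \cite{ahu}, as do the exponential stability results for augmented flows in \cite{qu,dhingra}. Variable-metric splitting methods impose summability conditions on the changes of metric \cite{cv}. Two-timescale analyses give sufficient conditions in terms of smoothness and Polyak--\L{}ojasiewicz constants \cite{yang,doan}. Inexact regression \cite{dorazio} and relative gradient errors \cite{vasin} have been analyzed for strongly monotone problems, with a sharp error threshold in the latter work. An augmented Lagrangian is generally not strongly concave in the multiplier, so those results do not apply. In constrained RL, recent work proves last-iterate convergence of an augmented Lagrangian method with an inner loop \cite{lu}, and identifies parametric resonance in slowly changing environments \cite{baelde}. We know of no exact stability criterion for the augmented primal-dual flow with drifting kernels.

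This paper gives such a criterion. The contributions are as follows.
\begin{itemize}
\item For strongly concave returns, convex constraints, and kernels with two-sided bounds, we prove that simultaneous continuous-time training converges above an explicit penalty $\rho^\star$ (Theorem~\ref{thm:main}). The last policy converges in norm, even if no square-integrable multiplier exists. With Lipschitz gradients, small finite steps also converge.
\item We show that $\rho^\star$ is exact for every choice of the kernel bounds (Theorem~\ref{thm:sharp}). The worst case in this class of nonlinear, infinite-dimensional problems already occurs with two states and two fixed networks.
\item For natural policy gradient with rate $\eta$ and temperature $\alpha$, the threshold is $(\sqrt{k_+}-\sqrt{k_-})^2/(4\eta\alpha)$ (Theorem~\ref{thm:npg}). This holds for arbitrary transition laws, with finite actions, bounded rewards and costs, uniform strict feasibility, and policies that observe the initial state. Below this threshold, no PID derivative gain removes the oscillation in our example.
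\end{itemize}

The proof averages past lower bounds on the Lagrangian. This device comes from estimate sequences \cite{nesterov} and corresponds to a Zames--Falb multiplier \cite{zf,lessard}. Combining a dual gap with a primal gap follows \cite{yang,doan}. The new step is a Lyapunov function that handles both drifting kernels with no loss in the constant.

\section{Preliminaries}
\subsection{Reinforcement learning with state-wise constraints}
Let $\mu$ be the distribution of initial states on $\mathcal X$. Let $H=L^2(\mu)$, and let $H_+$ be its cone of nonnegative functions. A policy $\pi\in\Pi$ has a return $J(\pi)$ and a feasibility function $F^\pi\in H$. The standard example is the discounted cost from each initial state minus a tolerance $d$. The problem is
\begin{equation}\label{eq:P}
J^\star=\max_{\pi\in\Pi}J(\pi)\quad\text{s.t.}\quad F^\pi\le0\quad\mu\text{-a.e.}
\end{equation}
Its Lagrangian is $L(\pi,\lambda)=-J(\pi)+\ip{\lambda}{F^\pi}$. An \emph{optimal multiplier} is a $\lambda^\star\in H_+$ with $L(\pi,\lambda^\star)\ge-J^\star$ for all $\pi\in\Pi$.

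\subsection{Augmented Lagrangian multiplier network}
Fix $\rho>0$. For a policy $\pi$ and any $\lambda\in H$, define the residual and the dual target by
\[
g=\max\{F^\pi,-\lambda/\rho\},\qquad y=\lambda+\rho g=\max\{\lambda+\rho F^\pi,0\}.
\]
Then
\begin{equation}\label{eq:gy}
g\ge F^\pi,\qquad y\ge0,\qquad \ip{y}{g}=\ip{y}{F^\pi}.
\end{equation}
The norm $\|g\|$ is the violation metric of \cite{alam}, and it bounds $\|\max\{F^\pi,0\}\|$. The augmented Lagrangian is
\begin{equation}\label{eq:AL}
L_\rho(\pi,\lambda)=-J(\pi)+\frac{\|y\|^2-\|\lambda\|^2}{2\rho}=L(\pi,y)-\frac\rho2\|g\|^2 .
\end{equation}
If $J$ and $F$ are continuously differentiable, so is $L_\rho$. Its gradients are $\nabla_\pi L_\rho=\nabla_\pi L(\pi,y)$ and $\nabla_\lambda L_\rho=g$.

\section{Simultaneous training with drifting kernels}
\subsection{Training dynamics}
Let a policy network $\pi_\vartheta$ follow the gradient flow of $L_\rho$ with rate $\eta_\vartheta$. Let a multiplier network $\lambda_w$ follow the gradient flow of the regression loss $\|\lambda_w-y\|^2/(2\rho)$ with rate $\eta_w$, where the target $y$ is not differentiated. The chain rule gives
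\begin{equation}\label{eq:flow}
\dot\pi=-A(t)\nabla_\pi L_\rho,\qquad \dot\lambda=K(t)g .
\end{equation}
The tangent kernels are $A=\eta_\vartheta D\pi_\vartheta(D\pi_\vartheta)^*$ and $K=\eta_w D\lambda_w(D\lambda_w)^*$. We use only the following property of these self-adjoint operators.

\begin{assumption}\label{as:ker}
There are constants $0<a_-\le a_+$ and $0<k_-\le k_+$, and an injective self-adjoint operator $0\preceq K_0\preceq I$ on $H$, such that along the run
\[
a_-I\preceq A(t)\preceq a_+I,\qquad k_-K_0\preceq K(t)\preceq k_+K_0 .
\]
\end{assumption}

The kernels may depend on the whole history and may jump. The operator $K_0$ may be compact, as integral kernels on continuous state spaces usually are. To include bounded actions and finite steps, we use a slightly wider notion of solution. Write $\mathcal N_\Pi$ for the normal cone of a closed convex set $\Pi$.

\begin{definition}
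For $\varepsilon\ge0$, an $\varepsilon$-trajectory is a locally Lipschitz curve $(\pi,\lambda):[0,\infty)\to\Pi\times H$, together with measurable $u,\tilde u,\tilde g$, such that $u\in\nabla_\pi L_\rho+\mathcal N_\Pi(\pi)$ and, for almost every $t$,
\[
\dot\pi=-A\tilde u,\qquad \dot\lambda=K\tilde g,\qquad
\|\tilde u-u\|+\|\tilde g-g\|\le\varepsilon(\|\dot\pi\|+\|\dot\lambda\|).
\]
\end{definition}

Solutions of \eqref{eq:flow} in $\Pi$ are $0$-trajectories.

\subsection{Penalty threshold}
Put $\bar a=\sqrt{a_+a_-}$, $s_a=\sqrt{a_+}+\sqrt{a_-}$ and $\delta_a=\sqrt{a_+}-\sqrt{a_-}$. Define $\bar k,s_k,\delta_k$ in the same way. Thus $s_a^2=\delta_a^2+4\bar a$ and $s_k^2=\delta_k^2+4\bar k$. For a concavity modulus $\sigma>0$, set
\begin{equation}\label{eq:thr}
\Delta=\sqrt{\frac{k_+}{a_-}}-\sqrt{\frac{k_-}{a_+}}=\frac{s_k\delta_a+s_a\delta_k}{2\bar a},
\qquad \rho^\star=\frac{\Delta^2}{4\sigma}.
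\end{equation}
The number $\Delta$ measures how much the relative speed of the two networks can vary.

\section{Convergence analysis}
\begin{assumption}\label{as:cvx}
The set $\Pi$ is closed and convex in a real Hilbert space, on which $J$ and $\pi\mapsto F^\pi$ are continuously differentiable. On $\Pi$, the function $J+\frac\sigma2\|\cdot\|^2$ is concave and $\pi\mapsto\ip{h}{F^\pi}$ is convex for each $h\in H_+$. Problem \eqref{eq:P} is feasible.
\end{assumption}

Under this assumption, \eqref{eq:P} has a unique solution $\pi^\star$. Compared with \cite{alam}, we strengthen concavity to strong concavity. Theorem~\ref{thm:sharp} will show that plain concavity is not enough.

Fix an $\varepsilon$-trajectory and a rate $\omega>0$, to be chosen later. For the analysis only, define $\bar y$, $\hat\pi$ and $m$ as follows, with $e=\pi-\hat\pi$:
\begin{equation}\label{eq:aux}
\dot{\bar y}=v:=\omega(y-\bar y),\qquad
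\dot{\hat\pi}=\omega\Big(e-\frac u\sigma\Big),\qquad
\dot m=\omega\Big(L(\pi,y)-\ip ue+\frac\sigma2\|e\|^2-m\Big).
\end{equation}
At $t=0$, take $\bar y=y$, $e=u/\sigma$ and $m=L(\pi,y)-\|u\|^2/(2\sigma)$. Since $\bar y$ is an average of past targets, $\bar y\ge0$.

\begin{lemma}\label{lem:model}
Let $\Gamma=-J(\pi)+\ip{\bar y}{g}-m-\frac\sigma2\|e\|^2$. Under Assumption~\ref{as:cvx},
\begin{gather}
\Gamma\ge0,\qquad -J^\star-m\ge\frac\sigma2\|\pi^\star-\hat\pi\|^2,\label{eq:pos}\\
L(\pi,y)=m+\Gamma+\frac\sigma2\|e\|^2+\frac1\omega\ip vg,\label{eq:Lid}\\
\dot m=\omega\big(\Gamma+\sigma\|e\|^2-\ip ue\big)+\ip vg.\label{eq:mdot}
\end{gather}
\end{lemma}
\begin{proof}
Fix $\pi'\in\Pi$ and put
\[
\Psi=m+\frac\sigma2\|\pi'-\hat\pi\|^2,\qquad
q=L(\pi,y)+\ip{u}{\pi'-\pi}+\frac\sigma2\|\pi'-\pi\|^2 .
\]
Strong convexity of $L(\cdot,y)$ on $\Pi$ gives $q\le L(\pi',y)$. Expanding $\pi'-\pi=(\pi'-\hat\pi)-e$ and using \eqref{eq:aux} gives $\dot\Psi=\omega(q-\Psi)$ and $\Psi(0)=q(0)$. Since $L$ is affine in the multiplier, $Z=L(\pi',\bar y)-\Psi$ satisfies $\dot Z\ge-\omega Z$ and $Z(0)\ge0$. Hence $\Psi\le L(\pi',\bar y)$ at all times.

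Taking $\pi'$ to be the current policy and using $g\ge F^\pi$ gives $\Gamma\ge0$. Taking $\pi'=\pi^\star$ gives the rest of \eqref{eq:pos}. Identity \eqref{eq:Lid} follows from \eqref{eq:gy}, and inserting it in \eqref{eq:aux} gives \eqref{eq:mdot}.
\end{proof}

The term $\ip vg$ in \eqref{eq:mdot} has no sign. We cancel it with an energy for the distance between the multiplier and the averaged target. Define
\[
z=\bar y-\lambda=\rho g-\frac v\omega,\qquad \bar K=\bar kK_0,\qquad
S=(\omega\rho I+\bar K)^{-1},\qquad E=\frac\omega2\ip{z}{Sz}.
\]

\begin{lemma}\label{lem:dual}
Almost everywhere,
\begin{equation}\label{eq:Edot}
\dot E-\ip vg=-\ip{g}{\dot\lambda}-\ip{v+\bar Kg}{S(v-\dot\lambda)}.
\end{equation}
Let $\theta_k=s_k^2/(4(\omega\rho+\bar k))$. If $k_-K_0\preceq K\preceq k_+K_0$, then for all $v,h\in H$,
\begin{equation}\label{eq:dual}
-\ip{v+\bar Kh}{S(v-Kh)}\le\theta_k\ip{h}{Kh}-\frac{\|v+\frac12(\bar K-K)h\|^2}{\omega\rho+\bar k}.
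\end{equation}
Moreover, $\|Kh\|$ and $\|\bar Kh\|$ are at most $k_+\|K_0^{1/2}h\|$.
\end{lemma}
\begin{proof}
We have $\dot z=v-\dot\lambda$ and $\omega Sz=g-S(v+\bar Kg)$, which gives \eqref{eq:Edot}.

The form $(K_0^{1/2}h,K_0^{1/2}h')\mapsto\ip{h}{Kh'}$ is bounded and densely defined. Hence $K=K_0^{1/2}BK_0^{1/2}$ with $k_-I\preceq B\preceq k_+I$. This yields the last claim. With $\|h\|_S^2=\ip h{Sh}$, the left side of \eqref{eq:dual} equals
\[
\tfrac14\|(K+\bar K)h\|_S^2-\|v+\tfrac12(\bar K-K)h\|_S^2 .
\]
Since $0\preceq K_0\preceq I$, the spectral theorem gives
\[
K_0^{1/2}SK_0^{1/2}\preceq(\omega\rho+\bar k)^{-1}I\preceq S.
\]
Finally, $(B+\bar kI)^2-s_k^2B=(B-k_-I)(B-k_+I)\preceq0$. So the first term is at most $\theta_k\ip h{Kh}$.
\end{proof}

The policy kernel will contribute a second constant $\theta_a$. The threshold enters through the sum of the two.

\begin{lemma}\label{lem:const}
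If $\rho>\rho^\star$, there is $\omega\in(0,\sigma\bar a)$ such that
\[
\theta_k+\theta_a<1,\qquad\text{where }\ \theta_a=\frac{\omega\delta_a^2}{4\bar a(\sigma\bar a-\omega)}.
\]
\end{lemma}
\begin{proof}
Let $s=\sqrt{\sigma\rho}$. By \eqref{eq:thr}, the hypothesis reads
\begin{equation}\label{eq:hyp}
4\bar as>s_k\delta_a+s_a\delta_k .
\end{equation}
If $\delta_a=0$, this says $4\sigma\bar a\rho>\delta_k^2$, and any $\omega$ close enough to $\sigma\bar a$ works. Otherwise, take
\[
\omega=\frac{s(s\bar as_k-\bar k\delta_a)}{\rho(s_k+s\delta_a)}.
\]
This is positive by \eqref{eq:hyp} and $s_k^2\ge4\bar k$. The numbers $\omega+\bar k/\rho$ and $\sigma\bar a-\omega$ have ratio $s_k:s\delta_a$ and sum $(s^2\bar a+\bar k)/\rho$. Thus $\omega<\sigma\bar a$, and
\begin{align*}
4(1-\theta_k-\theta_a)
&=\frac{s_a^2}{\bar a}-\frac{s_k^2/\rho}{\omega+\bar k/\rho}-\frac{\sigma\delta_a^2}{\sigma\bar a-\omega}
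=\frac{s_a^2}{\bar a}-\frac{(s_k+s\delta_a)^2}{s^2\bar a+\bar k}\\
&=\frac{(4\bar as-s_k\delta_a)^2-s_a^2\delta_k^2}{4\bar a(s^2\bar a+\bar k)}.
\end{align*}
This is positive by \eqref{eq:hyp}.
\end{proof}

We will have no uniform bound on the multiplier. The next lemma takes the place of such a bound.

\begin{lemma}\label{lem:limit}
Let $\dot\lambda=K\tilde g$, with $K$ as in Assumption~\ref{as:ker}, and let $g(t)$ be bounded in $H$. Suppose that $\|K_0^{1/2}g\|^2+\|K_0^{1/2}\tilde g\|^2\le C\mathcal D$ almost everywhere, where $\mathcal D\ge0$ is integrable on $[0,\infty)$. Then along some sequence $t_n\to\infty$ we have $\mathcal D\to0$, $g\rightharpoonup0$ and $\ip\lambda g\to0$.
\end{lemma}
\begin{proof}
By integrability, we can choose $t_n\to\infty$ outside the exceptional null set with $t_n\mathcal D(t_n)\to0$. Then $K_0^{1/2}g(t_n)\to0$. As $K_0^{1/2}$ has dense range and $g$ is bounded, $g(t_n)\rightharpoonup0$. The Cauchy--Schwarz inequality for $K$ gives
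\begin{equation}\label{eq:path}
|\ip{\lambda(t)-\lambda(0)}{g(t)}|\le k_+\|K_0^{1/2}g(t)\|\int_0^t\|K_0^{1/2}\tilde g\|
\le Ck_+\Big(t\,\mathcal D(t)\int_0^\infty\mathcal D\Big)^{1/2}.
\end{equation}
The right side tends to zero along $t_n$, and so does $\ip{\lambda(0)}{g}$.
\end{proof}

We can now prove convergence. The initial error is measured by
\[
\mathcal R_0=\Big(-J^\star-L(\pi,y)+\frac{\|u\|^2}\sigma+\|g\|^2\Big)\Big|_{t=0}.
\]
It is nonnegative by \eqref{eq:pos}, and it vanishes when $u(0)=0$ and $g(0)=0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:ker} and~\ref{as:cvx} hold, and let $\rho>\rho^\star$. There are $\varepsilon>0$ and $C$, depending only on $\sigma,\rho,a_\pm,k_\pm$, such that every $\varepsilon$-trajectory satisfies
\[
\|\pi(t)-\pi^\star\|\to0,\qquad J(\pi(t))\to J^\star,\qquad \|g(t)\|\to0,
\]
and
\begin{equation}\label{eq:stab}
\sup_{t\ge0}\big(\|\pi-\pi^\star\|^2+\|g\|^2\big)+\int_0^\infty\ip{g}{K_0g}\,dt\le C\mathcal R_0 .
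\end{equation}
\end{theorem}
\begin{proof}
Subtract a constant from $J$ so that $J^\star=0$. Take $\omega$ from Lemma~\ref{lem:const} and fix $\beta\in(\theta_a,1-\theta_k)$. Put $p=\sigma\omega/(\sigma\bar a-\omega)$, so that
\[
\omega(\sigma+p)=p\sigma\bar a,\qquad \theta_a=\frac{p\delta_a^2}{4\sigma\bar a}.
\]
Below, $c$ and $C$ denote positive constants depending only on $\sigma,\rho,a_\pm,k_\pm$. The Lyapunov function is
\[
V=-m+E+\beta L_\rho(\pi,\lambda)+\frac p2\|e\|^2 .
\]
It is locally Lipschitz in $t$.

\emph{Step 1: $V$ measures the error.} From \eqref{eq:AL}, \eqref{eq:Lid} and $z=\rho g-v/\omega$,
\[
V=-(1-\beta)m+\beta\Gamma+\frac{p+\beta\sigma}2\|e\|^2+\frac{\beta\|v\|^2}{2\rho\omega^2}+\Big(E-\frac{\beta\|z\|^2}{2\rho}\Big).
\]
Since $s_k^2\ge4\bar k$, we have $\omega\rho/(\omega\rho+\bar k)\ge1-\theta_k>\beta$. Therefore $(1-\theta_k)\|z\|^2\le2\rho E\le\|z\|^2$. Together with \eqref{eq:pos}, this gives
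\begin{equation}\label{eq:equiv}
cV\le-m+\Gamma+\|e\|^2+\|v\|^2+\|g\|^2\le CV,\qquad \|\pi-\pi^\star\|^2\le CV.
\end{equation}
At $t=0$ we have $v=0$ and $\Gamma=0$, so $V(0)\le C\mathcal R_0$.

\emph{Step 2: $V$ decreases.} Wherever $\dot\pi(t)$ exists for $t>0$, it is orthogonal to $\mathcal N_\Pi(\pi(t))$. Hence $\dot L_\rho=\ip u{\dot\pi}+\ip g{\dot\lambda}$. Combining this with \eqref{eq:mdot}, \eqref{eq:Edot} and $\dot e=\dot\pi-\omega e+\omega u/\sigma$ gives
\[
\dot V=-\omega\Gamma+Q_1(u)+Q_2(g).
\]
Here, for fixed $e,v,\dot\pi,\dot\lambda$, the affine functions $Q_1,Q_2$ are
\begin{align*}
Q_1(h)&=-p\sigma\bar a\|e\|^2+p\ip{e}{\bar ah+\dot\pi}+\beta\ip h{\dot\pi},\\
Q_2(h)&=-(1-\beta)\ip h{\dot\lambda}-\ip{v+\bar Kh}{S(v-\dot\lambda)}.
\end{align*}
We have $\dot\pi=-A\tilde u$ and $(\bar aI-A)^2-\delta_a^2A=(A-a_-I)(A-a_+I)\preceq0$. Completing the square in $e$ yields
\[
Q_1(\tilde u)\le-p\sigma\bar a\Big\|e-\frac{(\bar aI-A)\tilde u}{2\sigma\bar a}\Big\|^2-(\beta-\theta_a)\ip{\tilde u}{A\tilde u}
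\le-c\big(\|e\|^2+\|\dot\pi\|^2\big).
\]
Since $\dot\lambda=K\tilde g$, Lemma~\ref{lem:dual} yields
\begin{align}
Q_2(\tilde g)&\le-(1-\beta-\theta_k)\ip{\tilde g}{K\tilde g}-\frac{\|v+\frac12(\bar K-K)\tilde g\|^2}{\omega\rho+\bar k}\notag\\
&\le-c\big(\|K_0^{1/2}\tilde g\|^2+\|\dot\lambda\|^2+\|v\|^2\big).\label{eq:Q2}
\end{align}
Define
\[
\mathcal D=\Gamma+\|e\|^2+\|v\|^2+\|\dot\pi\|^2+\|\dot\lambda\|^2+\|K_0^{1/2}\tilde g\|^2 .
\]
The slopes of $Q_1$ and $Q_2$ have norm at most $C\sqrt{\mathcal D}$. Replacing $(\tilde u,\tilde g)$ by $(u,g)$ therefore changes $Q_1+Q_2$ by at most $C\varepsilon\mathcal D$. For small enough $\varepsilon\le1$,
\begin{equation}\label{eq:diss}
\dot V\le-c\mathcal D,\qquad \|K_0^{1/2}g\|^2\le C\mathcal D .
\end{equation}
With Step 1, this proves \eqref{eq:stab} and shows that $\mathcal D$ is integrable.

\emph{Step 3: $V$ tends to zero.} Take $t_n$ from Lemma~\ref{lem:limit}. The policies are bounded, so we may assume $\pi(t_n)\rightharpoonup\pi_\infty\in\Pi$. Continuous convex functions on $\Pi$ are weakly lower semicontinuous. For each $h\in H_+$, it follows that
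\[
\ip{h}{F^{\pi_\infty}}\le\liminf_n\ip{h}{F^{\pi(t_n)}}\le\lim_n\ip h{g(t_n)}=0 .
\]
So $\pi_\infty$ is feasible, and $\liminf_n(-J(\pi(t_n)))\ge-J(\pi_\infty)\ge0$. By \eqref{eq:gy} and \eqref{eq:Lid},
\begin{equation}\label{eq:gap}
-m+\rho\|g\|^2=J(\pi)-\ip\lambda g+\frac1\omega\ip vg+\Gamma+\frac\sigma2\|e\|^2 .
\end{equation}
Along $t_n$, the right side has nonpositive upper limit. Both terms on the left are nonnegative, so both tend to zero. By \eqref{eq:equiv}, $V(t_n)\to0$. Since $V$ is nonincreasing, $V(t)\to0$. The stated limits follow from \eqref{eq:equiv} and the continuity of $J$.
\end{proof}

The next theorem shows that no smaller penalty is sufficient for this class.

\begin{theorem}\label{thm:sharp}
Let $0<\rho\le\rho^\star$. There is a one-step problem with two initial states, satisfying Assumption~\ref{as:cvx}, with the following property. For some analytic policy and multiplier networks with two parameters each, gradient training with unit rates produces a nonconstant periodic solution of \eqref{eq:flow}. Along it, Assumption~\ref{as:ker} holds with $K_0=I$, and the constraints are violated in every period. The amplitude can be chosen arbitrarily small.
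\end{theorem}
\begin{proof}
Let the two states be equally likely, and put $b=\sqrt{\sigma/\rho}$. An action $a\in[-1,1]$ earns reward $ba-\sigma a^2/2$ and incurs cost $b+ba$. The tolerance is $d=b$. Policies and multipliers both lie in $H=L^2(\mu)$, and $F^\pi=b\pi$. The optimum is $\pi^\star=0$, with the constant multiplier $\mathbf 1$. Write $\lambda=\mathbf 1+\zeta$ and $\Delta'=2\sqrt{\sigma\rho}\le\Delta$. Near the optimum $y>0$, so
\[
g=b\pi,\qquad u=\nabla_\pi L_\rho=(\sigma+\rho b^2)\pi+b\zeta=b(\Delta'\pi+\zeta).
\]

Identify $H$ with $\mathbb C$. Let $D[l,l']$ be the closed disc with real diameter $[l,l']$. We use the following fact:
\begin{equation}\label{eq:refl}
\kappa\in D[l,l'],\ h\ne0\quad\Longrightarrow\quad Th=\kappa h\ \text{ for some symmetric } T \text{ with } lI\preceq T\preceq l'I .
\end{equation}
Indeed, if $o$ is the center of the disc, take $T\xi=o\xi+(\kappa-o)(h/\overline h)\overline\xi$. The second term is $|\kappa-o|$ times a reflection.

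Set $\Omega=\sqrt{\bar a\bar k}$. As $\tau$ ranges over $D[1/a_+,1/a_-]$ and $\kappa$ over $D[k_-,k_+]$, the number $\Omega\tau-\kappa/\Omega$ ranges over $D[l,l']$, where
\[
l=\frac\Omega{a_+}-\frac{k_+}\Omega,\qquad l'=\frac\Omega{a_-}-\frac{k_-}\Omega,\qquad
ll'=\frac{2\bar k}{\bar a}-\frac{k_+}{a_-}-\frac{k_-}{a_+}=-\Delta^2 .
\]
This disc contains $i\Delta'$, because $\Delta'^2+ll'\le0$. Choose $\tau,\kappa$ with $\Omega\tau-\kappa/\Omega=i\Delta'$. For small $\epsilon>0$, define
\[
\pi(t)=\epsilon e^{ib\Omega t},\qquad \zeta(t)=\frac{\kappa}{i\Omega}\pi(t).
\]
Direct substitution gives $\dot\lambda=\kappa g$ and $\tau\dot\pi=-u$. By \eqref{eq:refl}, there are $K(0)$ and $A(0)^{-1}$ with the required bounds for which \eqref{eq:flow} holds at $t=0$. Conjugating them by the rotation $e^{ib\Omega t}$ gives kernels for all $t$. The constraint $b\pi\le0$ fails during each revolution.

It remains to realize these kernels by networks. Write $g_0=g(0)$ and $\zeta_0=\zeta(0)$, and let
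\[
h_1=\frac{K(0)g_0}{\sqrt{\ip{g_0}{K(0)g_0}}}.
\]
The operator $K(0)-h_1\ip{h_1}{\cdot}$ is positive semidefinite and annihilates $g_0$. So it equals $h_2\ip{h_2}{\cdot}$ for some $h_2\perp g_0$. Also $h_1=i\nu\zeta_0$ for some $\nu>0$, since $K(0)g_0=ib\Omega\zeta_0$. Define
\[
\lambda_w=\mathbf 1+e^{i\nu w_1}(\zeta_0+w_2h_2).
\]
At $w=(b\Omega t/\nu,0)$, the output is $\lambda(t)$ and the Jacobian has columns $e^{ib\Omega t}h_1$ and $e^{ib\Omega t}h_2$. The tangent kernel is therefore $K(t)$. The gradient velocity is $(\ip{h_1}{g_0},\ip{h_2}{g_0})=(b\Omega/\nu,0)$, so gradient training follows this parameter path. The same construction with $A(0)$, $-u(0)$ and $\pi(0)$, without the offset $\mathbf 1$, gives the policy network.
\end{proof}

Two consequences concern ALaM directly. First, it raises the penalty only when $\|g\|>1/\rho$, so its rule is never triggered by a small cycle. Second, if $\Delta>0$ and the return is only assumed concave, no fixed penalty works for all problems. For any $\rho$, Theorem~\ref{thm:sharp} applies with $\sigma\le\Delta^2/(4\rho)$.

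\section{Practical consequences}
\subsection{Learning rates and step sizes}
Suppose that both kernels are constant. We may then take $K_0=K/\|K\|$ and give the policy space the inner product $\ip{\cdot}{A^{-1}\cdot}$. This makes $\Delta=0$, so every positive penalty works. Within our class, generalization through a fixed kernel cannot cause persistent oscillation of the policy. The kernels must change.

The threshold refers to a fixed multiplier speed, since we divided the regression loss by $\rho$. If one instead trains by $\dot\lambda=(K/\rho)(y-\lambda)$ with fixed bounds $n_\pm=k_\pm/\rho$, the criterion becomes
\[
\sqrt{\frac{n_+}{\sigma a_-}}-\sqrt{\frac{n_-}{\sigma a_+}}<2 .
\]
Raising $\rho$ alone then has no effect on worst-case stability. A sufficient condition is that the fastest regression rate $n_+$ be at most four times the policy rate $\sigma a_-$.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\Pi$ be the whole space and let $\nabla L_\rho$ be $\ell$-Lipschitz. If $0<h\le\varepsilon/(2\ell)$, the iterates
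\[
\pi^{n+1}=\pi^n-hA_n\nabla_\pi L_\rho(\pi^n,\lambda^n),\qquad \lambda^{n+1}=\lambda^n+hK_ng^n
\]
satisfy $\pi^n\to\pi^\star$ and $g^n\to0$ for all kernels obeying Assumption~\ref{as:ker}.
\end{corollary}
\begin{proof}
Interpolate the iterates linearly at the times $nh$. On each interval, let $(\tilde u,\tilde g)$ be the gradient at the left endpoint. Its error is at most $2\ell h(\|\dot\pi\|+\|\dot\lambda\|)$, so the interpolation is an $\varepsilon$-trajectory.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that an optimal multiplier has the form $\lambda^\star=\lambda(0)+K_0^{1/2}h$ with $h\in H$. Then $\|\pi-\pi^\star\|^2+\|g\|^2=O(t^{-q})$ for some $q>0$ depending only on $\sigma,\rho,a_\pm,k_\pm$.
\end{corollary}
\begin{proof}
Keep the normalization $J^\star=0$, and assume $V(0)>0$. Put $R=\|h\|+\sqrt{V(0)}+\int_0^t\sqrt{\mathcal D}$. We have $J(\pi)\le\ip{\lambda^\star}g$. The first inequality in \eqref{eq:path} gives $|\ip{\lambda^\star-\lambda}g|\le CR\sqrt{\mathcal D}$. Hence \eqref{eq:gap} and \eqref{eq:equiv} yield $V\le C(R\sqrt{\mathcal D}+\mathcal D)$.

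Also $V\le R^2$. Considering $\mathcal D\le R^2$ and $\mathcal D>R^2$ separately gives $V\le CR\sqrt{\mathcal D}=CR\dot R$. By \eqref{eq:diss}, $\dot V\le-c_1V\dot R/R$ for some $c_1>0$, so $VR^{c_1}$ is nonincreasing. Thus $\dot V\le-cV^2/R^2\le-c'V^{2+2/c_1}$, where $c'>0$ also depends on $V(0)$ and $R(0)$. Integration gives $q=c_1/(c_1+2)$.
\end{proof}

\subsection{Entropy-regularized actors in general environments}
We now replace Assumption~\ref{as:cvx} by conditions on a Markov decision process (MDP).

\begin{assumption}\label{as:mdp}
The state space is standard Borel and the action set is finite. The transition kernel $P$ is arbitrary, $\gamma\in(0,1)$, and the reward $r$ and cost $c$ are bounded and measurable. A policy $\pi(a|s)$ observes $s=(x_0,x)$, the initial and current states. For a temperature $\alpha>0$,
\[
J(\pi)=\mathbb E^\pi_\mu\sum_{n\ge0}\gamma^n(r-\alpha\log\pi),\qquad
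F^\pi(x_0)=\mathbb E^\pi_{x_0}\sum_{n\ge0}\gamma^nc-d .
\]
Some policy has $F^\pi\le-\varsigma$ everywhere, where $\varsigma>0$.
\end{assumption}

Access to $x_0$ is a real restriction of the model. Under closely related constraints, optimizing over policies that see only the current state is NP-hard \cite{gan}.

Let $W(s)$ be the discounted value of $r-y(x_0)c-\alpha\log\pi$ under the current policy. The actor follows the natural policy gradient flow with rate $\eta>0$. This is a continuous-time form of the soft policy iteration behind soft actor-critic \cite{sac,cen}:
\begin{equation}\label{eq:npg}
\partial_t\log\pi=\eta\,\big(r-yc-\alpha\log\pi+\gamma PW-W\big),\qquad \dot\lambda=K(t)g .
\end{equation}
We consider solutions on $[0,\infty)$ for which $\log\pi_t$ and $\lambda_t$ are bounded measurable functions, locally Lipschitz in $t$ in the supremum norm. Write
\[
\mathcal K(\pi',\pi)=\mathbb E^{\pi'}_\mu\sum_{n\ge0}\gamma^n\,\mathrm{KL}\big(\pi'(\cdot|s_n)\,\|\,\pi(\cdot|s_n)\big).
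\]
The actor flow is known to be a mirror flow on occupancy measures \cite{muller}. We derive the identity we need directly.

\begin{theorem}\label{thm:npg}
Let $K(t)$ be as in Assumption~\ref{as:ker}.
\begin{enumerate}
\item If Assumption~\ref{as:mdp} holds and $4\eta\alpha\rho>(\sqrt{k_+}-\sqrt{k_-})^2$, there is an optimal policy $\pi^\star$ such that every solution of \eqref{eq:npg} satisfies
\[
\mathcal K(\pi^\star,\pi_t)\to0,\qquad J(\pi_t)\to J^\star,\qquad \|\max\{F^{\pi_t},0\}\|\to0.
\]
\item If $4\eta\alpha\rho<(\sqrt{k_+}-\sqrt{k_-})^2$, there is an MDP satisfying Assumption~\ref{as:mdp}, with two initial states and two actions, on which \eqref{eq:npg} has a periodic solution for some kernels with $K_0=I$. This solution violates the constraints in every period.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\omega=\eta\alpha$.

\emph{A saddle point.} For a number $w\ge0$, let $\pi_w$ be the soft-optimal policy for the reward $r-wc$. The soft Bellman operator is a contraction, so $\log\pi_w$ is Lipschitz in $w$ in the supremum norm. Hence $F^{\pi_w}(x_0)$ is continuous in $w$. Comparison with the strictly feasible policy gives $w(F^{\pi_w}+\varsigma)\le C$, because regularized returns are uniformly bounded. Therefore
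\[
\lambda^\star(x_0)=\min\{w\ge0:F^{\pi_w}(x_0)\le0\}
\]
is bounded and measurable. The policy $\pi^\star$ that follows $\pi_{\lambda^\star(x_0)}$ from $x_0$ minimizes $L(\cdot,\lambda^\star)$. It is feasible, and $\lambda^\star F^{\pi^\star}=0$ by continuity. So $\pi^\star$ is optimal and $\lambda^\star$ is an optimal multiplier.

\emph{The lower bound on the Lagrangian.} Define $\dot{\bar y}=v=\omega(y-\bar y)$ and $\dot\phi=\omega(W-\phi)$, both starting from zero. Let $r_0=\alpha\log\pi_{t=0}-r$. Variation of constants in \eqref{eq:npg} gives
\[
\alpha\log\pi_t=r-\bar yc+\gamma P\phi-\phi+e^{-\omega t}r_0 .
\]
Take the discounted expectation of this identity under any policy $\pi'$. The terms in $\phi$ telescope, and we obtain
\begin{equation}\label{eq:kl}
L(\pi',\bar y)\ge m+\alpha\mathcal K(\pi',\pi_t),\qquad
m:=-\int\big(\phi(x_0,x_0)+d\,\bar y(x_0)\big)\,\mu(dx_0)-\frac{e^{-\omega t}\|r_0\|_\infty}{1-\gamma}.
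\end{equation}
Since $L(\pi_t,y)=-\int(W(x_0,x_0)+d\,y(x_0))\,\mu(dx_0)$, we have $\dot m=\omega(L(\pi_t,y)-m)$. Put $\Gamma=-J(\pi_t)+\ip{\bar y}g-m$. Then \eqref{eq:kl} and \eqref{eq:gy} give
\[
\Gamma\ge0,\qquad -J^\star-m\ge\alpha\mathcal K(\pi^\star,\pi_t),\qquad \dot m=\omega\Gamma+\ip vg .
\]

\emph{Part 1.} Define $z$ and $E$ as before, and let $V=-J^\star-m+E\ge0$. Lemma~\ref{lem:dual} does not involve the actor or the initial value of $\bar y$, so it still applies. The hypothesis is equivalent to $\theta_k<1$. As in \eqref{eq:Q2} with $\beta=0$, we get $\dot V\le-\mathcal D/C$, where now $\mathcal D=\Gamma+\|v\|^2+\|K_0^{1/2}g\|^2$.

Thus $z$ is bounded in $H$ and $\mathcal D$ is integrable. Since $-\lambda\le z$, we have $|g|\le|F^\pi|+|z|/\rho$, so $g$ is bounded too. Along the sequence from Lemma~\ref{lem:limit},
\[
(-J^\star-m)+\rho\|g\|^2=J(\pi_t)-J^\star-\ip\lambda g+\frac1\omega\ip vg+\Gamma\le\ip{\lambda^\star}{g}+o(1)\to0 .
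\]
Hence $V\to0$ along this sequence, and then as $t\to\infty$ by monotonicity. This proves $\mathcal K(\pi^\star,\pi_t)\to0$.

By Pinsker's inequality, $\|\pi^\star(\cdot|s)-\pi_t(\cdot|s)\|_1\to0$ in mean square under the discounted occupancy measure of $\pi^\star$. The performance difference identity gives
\[
|F^{\pi^\star}(x_0)-F^{\pi_t}(x_0)|\le\frac{\|c\|_\infty}{1-\gamma}\,\mathbb E^{\pi^\star}_{x_0}\sum_n\gamma^n\|\pi^\star(\cdot|s_n)-\pi_t(\cdot|s_n)\|_1 ,
\]
so $F^{\pi_t}\to F^{\pi^\star}$ in $H$. For $J$, the same identity has an additional difference of entropies. Entropy is bounded and uniformly continuous on a finite simplex, so $J(\pi_t)\to J^\star$.

\emph{Part 2.} Take two equally likely initial states and $b=2\sqrt{\alpha/\rho}$. Action $1$ has reward $b$ and cost $b$, and action $0$ has neither. Both lead to an absorbing state with zero reward and cost, where the policy stays uniform. Let $d=b/2$. Write the log-odds of action $1$ at the initial states as $-b\xi/\alpha$, with $\xi\in H\cong\mathbb C$. Then the actor equation and the constraint become
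\[
\dot\xi=\omega(y-\mathbf 1-\xi),\qquad F^\pi=-\frac b2\tanh\frac{b\xi}{2\alpha}=-\frac\xi\rho+O(\|\xi\|^3),
\]
where $\tanh$ acts on each of the two real coordinates.

Prescribe $\xi=\epsilon e^{i\Omega t}$ with $\Omega^2=\omega\bar k/\rho$, and set $\lambda=\mathbf 1+\xi+\dot\xi/\omega-\rho F^\pi$. For small $\epsilon$, we have $y=\mathbf 1+\xi+\dot\xi/\omega>0$ and $g=F^\pi$. So the actor equation holds. Moreover, $\dot\lambda=2\dot\xi+\ddot\xi/\omega+O(\epsilon^3)$. Uniformly in $t$, the complex ratio satisfies
\[
\dot\lambda/g=\bar k-2i\sqrt{\rho\omega\bar k}+O(\epsilon^2).
\]
Its limit is interior to $D[k_-,k_+]$, because $4\rho\omega\bar k<\bar k\delta_k^2=(\bar k-k_-)(k_+-\bar k)$. For small $\epsilon$, \eqref{eq:refl} provides the kernels $K(t)$. Each coordinate of $F^\pi$ is positive for half of every period.
\end{proof}

A tabular multiplier with a constant learning rate has $k_-=k_+$, so Part 1 allows every $\rho>0$. The example in Part 2 also bears on PID control. Suppose that a derivative term $\chi\dot F^\pi$, with $\chi\ge0$, is added to the multiplier seen by the actor, while $\dot\lambda=KF^\pi$. Subtracting $\chi\dot F^\pi$ from the prescribed $\lambda$ gives the same calculation with $1/\omega$ replaced by $1/\omega+\chi/\rho$. A cycle therefore exists whenever
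\[
4\rho<\Big(\frac1{\eta\alpha}+\frac\chi\rho\Big)\big(\sqrt{k_+}-\sqrt{k_-}\big)^2 .
\]
Derivative gain only widens the range in which this construction oscillates.

\section{Conclusion}
For strongly concave returns, convex constraints, and kernels within given two-sided bounds, simultaneous continuous-time training is guaranteed to reach the optimal policy exactly when $2\sqrt{\sigma\rho}>\sqrt{k_+/a_-}-\sqrt{k_-/a_+}$. Under Assumption~\ref{as:mdp}, the corresponding threshold for natural policy gradient is set by the product of its rate and temperature; the equality case is left open there. The kernel bounds are hypotheses on the run, and injectivity on a continuous state space requires infinitely many features. Sampling noise, learned critics, and rank-deficient kernels are outside the present analysis.

\end{document}
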